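# Tail quotients of empirical characteristic functions via a gamma convolution: A short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hohmann and Holzmann (2013) proved that the quotient of two independent empirical characteristic functions, taken at a data-dependent frequency in the tail, is asymptotically complex normal. We give a short proof which uses no strong approximation, no entropy bound and no chaining. The characteristic process is written as the convolution of a gamma density with a weighted empirical process, and the inequalities of Hölder and Khintchine then control its oscillation. As in the original theorem, the characteristic functions vanish at infinity and have a convergent quotient, both laws have a moment of some positive order, the frequency lies within $o_P(1)$ of a divergent non-random sequence, and the denominator satisfies two normalizing conditions. The original restriction on the growth of the frequency is not needed. Under the corresponding tail and bias conditions we also recover the joint limit with quotients of distribution functions, and the limit laws for the component estimators in two-component conditional mixtures.

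**Keywords and phrases:** Conditional mixture, empirical characteristic function, fractional integral, Khintchine inequality.

**AMS 2000 subject classifications:** 62G20, 60F05.

## 1. Introduction

When a covariate shifts the weights of a two-component mixture but not its components, the components can be recovered from the tails of two conditional distributions. This approach is due to Henry, Kitamura and Salanié (2010). Hohmann and Holzmann (2013), abbreviated HH below, extended it to tails of characteristic functions, and thereby to scale mixtures and to the bivariate model of Hall and Zhou (2003) under tail conditions.

The central result of HH, their Theorem 9, is a limit theorem for a quotient of empirical characteristic functions at a random frequency $h_n\to_p\infty$. The difficulty is that $h_n$ depends on the data. HH couple the characteristic processes with Gaussian processes by the strong approximation of Csörgő (1981). They bound the oscillation of these Gaussian processes by an entropy integral, and estimate the entropy through a theorem relating the tails of a law to its characteristic function near zero. The coupling forces a growth condition on $h_n$.

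In this note we replace these three steps by the identity

$$
e^{ihx}=\int_{\mathbb R} g(v-h)\,(1-ix)^a e^{ivx}\,dv,\qquad g(v)=\frac{v^{a-1}e^{-v}}{\Gamma(a)}\mathbf 1_{\{v>0\}},\quad 0<a<1, \tag{1.1}
$$

which restates that the gamma density $g$ has characteristic function $(1-ix)^{-a}$ (principal branch). On the right side the frequency $h$ appears only in the kernel, and the observation $x$ only in the remaining factor. Hölder's inequality therefore separates the random frequency from the sample, at the price of a moment of order $2a$. What remains is the Lindeberg–Feller theorem at a non-random frequency.

We comment on related work and on the origin of the tools. Weak convergence of the characteristic process on a fixed interval was studied by Csörgő (1981) and Marcus (1981). Neumann and Reiß (2009) give a weighted uniform bound on the whole line under a moment of positive order. Oscillation bounds such as our Lemma 5 can also be derived from general maximal inequalities based on chaining, see van der Vaart and Wellner (1996), so our contribution is the direct argument rather than the bound. Representing a process as a fractional integral and then applying Hölder's inequality is the idea behind the Sobolev embedding and behind the factorization method of Da Prato, Kwapień and Zabczyk (1987). Our moment estimate is the usual proof that $L^p$, $p\ge2$, has type 2; for the role of this property in limit theorems see Hoffmann-Jørgensen and Pisier (1976) and Zinn (1977). Quotients of distribution functions are treated by Jochmans, Henry and Salanié (2017) through tail empirical processes. For these we use the classical martingale of the uniform empirical process, cf. Shorack and Wellner (1986). The algebraic decomposition of the quotient, the rotation argument for its phase and the conditioning on the covariates are taken from HH.

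Section 2 recalls the mixture model and states the consequences for estimation. Section 3 contains the main result, Theorem 3, and its joint version with distribution functions. All proofs are in the appendix, and none relies on a result of HH. The proof of the main result consists of Lemma 5 and the argument directly after it.

## 2. Conditional mixtures with two components

### 2.1. The model and its tail limits

A tilde denotes the characteristic function of a distribution function. Whenever the limit of a quotient is assumed, its denominator is understood to be non-zero in the relevant tail. Let $(Y,Z)$ satisfy

$$
F(y|B):=P(Y\le y\mid Z\in B)=(1-\pi(B))F_0(y)+\pi(B)F_1(y)
$$

for Borel sets $B$ with $P(Z\in B)>0$. We work under the following assumptions of HH.

**A1.** The Borel sets $B_0,B_1$ are disjoint, $p_j=P(Z\in B_j)>0$ and $0<\pi(B_j)<1$ for $j=0,1$, and $\pi(B_0)\ne\pi(B_1)$.

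**A2.** $F_1(y)/F_0(y)\to0$ as $y\to-\infty$, while $\tilde F_0(t)/\tilde F_1(t)\to0$ and $\tilde F(t|B_0)\to0$ as $t\to\infty$.

Dividing numerator and denominator by $F_0(y)$ and by $\tilde F_1(t)$, respectively, shows that

$$
\lim_{y\to-\infty}\frac{F(y|B_1)}{F(y|B_0)}=\zeta:=\frac{1-\pi(B_1)}{1-\pi(B_0)},\qquad
\lim_{t\to\infty}\frac{\tilde F(t|B_1)}{\tilde F(t|B_0)}=\xi:=\frac{\pi(B_1)}{\pi(B_0)}. \tag{2.1}
$$

Put $D=F(\cdot|B_1)-F(\cdot|B_0)$. Since $D=(\pi(B_1)-\pi(B_0))(F_1-F_0)$, the components are

$$
F_0=F(\cdot|B_0)+\frac{D}{1-\xi},\qquad F_1=F(\cdot|B_0)+\frac{D}{1-\zeta}. \tag{2.2}
$$

### 2.2. Estimation

Among $n$ independent copies $(Y_k,Z_k)$ of $(Y,Z)$, let $m_n$ have $Z_k\in B_0$ and $l_n$ have $Z_k\in B_1$. Write $F_n(\cdot|B_j)$ for the empirical distribution functions of the responses in these two groups. The estimators of HH are

$$
\zeta_n=\frac{F_n(L_n|B_1)}{F_n(L_n|B_0)},\qquad \xi_n=\operatorname{Re}\frac{\tilde F_n(R_n|B_1)}{\tilde F_n(R_n|B_0)},
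$$

where $L_n$ is the $\lfloor r_n\rfloor$-th smallest response in the group $B_0$ and $R_n$ is a data-dependent frequency.

**A3.** Both $F(\cdot|B_0)$ and $F(\cdot|B_1)$ have a finite absolute moment of some positive order. The non-random sequences $r_n,s_n\to\infty$ are $o(n)$. For some non-random $t_n\to\infty$ we have $R_n-t_n\to_p0$ and

$$
|\tilde F_n(R_n|B_0)|=\sqrt{s_n/m_n}\,(1+o_P(1)),\qquad \tilde F(R_n|B_0)-\tilde F(t_n|B_0)=o_P\big(\sqrt{s_n/m_n}\big).
$$

**A4.** There are real constants $\beta_\zeta,\beta_\xi$ with

$$
\sqrt{r_n}\Big(\frac{F(L_n|B_1)}{F(L_n|B_0)}-\zeta\Big)\to_p\beta_\zeta,\qquad
\sqrt{s_n}\Big(\operatorname{Re}\frac{\tilde F(R_n|B_1)}{\tilde F(R_n|B_0)}-\xi\Big)\to_p\beta_\xi .
$$

**Proposition 1.** *Under A1–A4, and with $\tau=p_0/p_1$,*

$$
\big(\sqrt{r_n}(\zeta_n-\zeta),\ \sqrt{s_n}(\xi_n-\xi)\big)\rightsquigarrow(N_\zeta,N_\xi),
$$

*where $N_\zeta\sim\mathcal N(\beta_\zeta,\tau\zeta+\zeta^2)$ and $N_\xi\sim\mathcal N(\beta_\xi,(\tau+\xi^2)/2)$ are independent.*

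Let $\hat F_0,\hat F_1$ be obtained from (2.2) by inserting $F_n(\cdot|B_j)$, $\xi_n$ and $\zeta_n$.

**Corollary 2.** *Assume A1. Let $\zeta_n,\xi_n$ be any estimators for which $\sqrt{r_n}(\zeta_n-\zeta)$ and $\sqrt{s_n}(\xi_n-\xi)$ have normal limits $N_\zeta$ and $N_\xi$, where $r_n,s_n\to\infty$ are $o(n)$. Then, in $\ell^\infty(\mathbb R)$,*

$$
\sqrt{s_n}(\hat F_0-F_0)\rightsquigarrow\frac{N_\xi}{(1-\xi)^2}\,D,\qquad
\sqrt{r_n}(\hat F_1-F_1)\rightsquigarrow\frac{N_\zeta}{(1-\zeta)^2}\,D .
$$

These statements contain Proposition 4 and Theorem 5 of HH. Their Theorem 6 on the weights is a further application of the delta method, which we do not repeat.

## 3. Limit theorems for quotients in the tails

Consider two independent i.i.d. sequences $X_1,X_2,\ldots\sim F$ and $Y_1,Y_2,\ldots\sim G$. Let $F_n$ and $G_n$ be the empirical distribution functions of $X_1,\dots,X_{l_n}$ and of $Y_1,\dots,Y_{m_n}$. Throughout this section the sample sizes are non-random, with $l_n,m_n\to\infty$ and $m_n/l_n\to\tau\in(0,\infty)$. Quotients may be defined arbitrarily when a denominator vanishes, since this will happen only with probability tending to zero.

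### 3.1. Characteristic functions

Suppose that

$$
\tilde F(t),\tilde G(t)\to0\quad\text{and}\quad \tilde F(t)/\tilde G(t)\to\eta\in\mathbb C\setminus\{0\}\qquad\text{as }t\to\infty, \tag{3.1}
$$

$$
E|X_1|^{2a}+E|Y_1|^{2a}<\infty\qquad\text{for some }a\in(0,1). \tag{3.2}
$$

Let $h_n$ be random variables, which may depend on the samples in any way, and let $t_n,s_n\to\infty$ be non-random. We require

$$
h_n-t_n\to_p0, \tag{3.3}
$$

$$
|\tilde G_n(h_n)|=\sqrt{s_n/m_n}\,(1+o_P(1)),\qquad \tilde G(h_n)-\tilde G(t_n)=o_P\big(\sqrt{s_n/m_n}\big). \tag{3.4}
$$

Set $\eta_n=\tilde F_n(h_n)/\tilde G_n(h_n)$ and $\bar\eta_n=\tilde F(h_n)/\tilde G(h_n)$. By $\mathcal{CN}(0,\sigma^2)$ we mean the law of a complex variable whose real and imaginary parts are independent $\mathcal N(0,\sigma^2/2)$ variables.

**Theorem 3.** *Under (3.1)–(3.4),*

$$
\sqrt{s_n}(\eta_n-\bar\eta_n)\rightsquigarrow\mathcal{CN}(0,\tau+|\eta|^2).
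$$

**Remark.** This contains Theorem 9 of HH. Conditions (3.1), (3.3) and (3.4) are their (4.2), (4.9), (4.5) and (4.10). Their condition (4.7), that both laws have tails of order $O(y^{-\gamma})$ for some $\gamma>0$, gives (3.2) whenever $2a<\min(\gamma,2)$. HH assume in addition that $t_n=o\big(n^{\gamma/(2\gamma+4)}(\log n)^{-(\gamma+1)/(\gamma+2)}\big)$, which is not required here.

### 3.2. Joint limit with distribution functions

Suppose further that

$$
F(y)/G(y)\to\theta\in(0,\infty)\qquad\text{as }y\to-\infty, \tag{3.5}
$$

and that random levels $k_n$ and non-random numbers $r_n$ satisfy

$$
r_n\to\infty,\qquad r_n/m_n\to0,\qquad G_n(k_n)=(r_n/m_n)(1+o_P(1)). \tag{3.6}
$$

Set $\theta_n=F_n(k_n)/G_n(k_n)$ and $\bar\theta_n=F(k_n)/G(k_n)$.

**Theorem 4.** *Under (3.1)–(3.6), the pair $\big(\sqrt{r_n}(\theta_n-\bar\theta_n),\sqrt{s_n}(\eta_n-\bar\eta_n)\big)$ converges in distribution to a pair of independent variables with laws $\mathcal N(0,\tau\theta+\theta^2)$ and $\mathcal{CN}(0,\tau+|\eta|^2)$.*

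This contains Theorem 10 of HH, which also assumes $r_n=s_n$, $r_n/\sqrt n\to\infty$ and the growth condition on $t_n$.

## Appendix A: Proofs

### A.1. Proofs for Section 3

**Lemma 5.** *For each $a\in(0,1)$ there is a function $\omega$ on $(0,1]$, with $\omega(\delta)\to0$ as $\delta\downarrow0$, which has the following property. If $X_1,\dots,X_l$ are i.i.d. with $E|X_1|^{2a}<\infty$, and $\mathbf C(t)=l^{-1/2}\sum_{j\le l}(e^{itX_j}-Ee^{itX_1})$, then for every $t\in\mathbb R$ and $\delta\in(0,1]$,*

$$
E\sup_{|u|\le\delta}|\mathbf C(t+u)-\mathbf C(t)|\le\omega(\delta)\,\big(E(1+X_1^2)^a\big)^{1/2}.
$$

*Proof.* Put $f_v(x)=(1-ix)^ae^{i(t+v)x}$. The modulus $|f_v(x)|=(1+x^2)^{a/2}$ depends on neither $t$ nor $v$. By (1.1) and Fubini's theorem,

$$
\mathbf C(t+u)=\int g(v-u)\,W(v)\,dv,\qquad W(v)=l^{-1/2}\sum_{j\le l}\big(f_v(X_j)-Ef_v(X_1)\big).
$$

Fix an even integer $p>1/a$ and let $q=p/(p-1)$. Write $\|\cdot\|$ for the $L^p$ norm with respect to the probability measure $e^{-(v+1)}dv$ on $(-1,\infty)$, and put $\kappa(v)=e^{(v+1)/p}g(v)$. For $|u|\le1$ the function $g(\cdot-u)$ vanishes outside $(-1,\infty)$, so Hölder's inequality gives

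$$
|\mathbf C(t+u)-\mathbf C(t)|\le\Delta(u)\,\|W\|,\qquad \Delta(u)=\big\|e^{u/p}\kappa(\cdot-u)-\kappa\big\|_{L^q(\mathbb R)}. \tag{A.1}
$$

The function $\kappa$ decays exponentially and $q(1-a)<1$, hence $\kappa\in L^q(\mathbb R)$. As translation is continuous in $L^q$, the non-random quantity $\Delta(u)$ tends to zero as $u\to0$.

It remains to bound $E\|W\|$. Let $\varepsilon_j$ be independent uniform signs, independent of the sample. Khintchine's inequality for complex numbers $c_j$ reads

$$
E\Big|\sum_j\varepsilon_jc_j\Big|^p\le p^{p/2}\Big(\sum_j|c_j|^2\Big)^{p/2}. \tag{A.2}
$$

Indeed, when the even power is expanded, only terms whose $p$ indices can be matched in equal pairs survive. There are at most $p^{p/2}$ matchings, and each contributes at most $(\sum|c_j|^2)^{p/2}$.

By Jensen's inequality, $E\|W\|$ does not decrease if the $j$-th centering term is replaced by $f_v(X_j')$, where $(X_j')$ is an independent copy of $(X_j)$. The resulting differences are symmetric and may be multiplied by $\varepsilon_j$. The triangle inequality then gives the first step in

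$$
E\|W\|\le2E\Big\|l^{-1/2}\sum_{j\le l}\varepsilon_jf_\cdot(X_j)\Big\|
\le2\sqrt p\;E\Big(\frac1l\sum_{j\le l}(1+X_j^2)^a\Big)^{1/2}
\le2\sqrt p\,\big(E(1+X_1^2)^a\big)^{1/2}.
$$

For the second step, condition on the sample, use $E_\varepsilon\|\cdot\|\le(E_\varepsilon\|\cdot\|^p)^{1/p}$, and apply (A.2) for each $v$. The third step is Jensen's inequality. By (A.1), the lemma holds with $\omega(\delta)=2\sqrt p\,\sup_{|u|\le\delta}\Delta(u)$. $\square$

*Proof of Theorem 3.* Let $\mathbf F_n=\sqrt{l_n}(\tilde F_n-\tilde F)$ and $\mathbf G_n=\sqrt{m_n}(\tilde G_n-\tilde G)$. By Lemma 5 and Markov's inequality there is a constant $C$ such that, for $\epsilon>0$ and $0<\delta\le1$,

$$
P\big(|\mathbf F_n(h_n)-\mathbf F_n(t_n)|>\epsilon\big)\le P(|h_n-t_n|>\delta)+C\omega(\delta)/\epsilon .
$$

Let $n\to\infty$ and then $\delta\to0$, and argue in the same way for $\mathbf G_n$. This yields

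$$
\mathbf F_n(h_n)=\mathbf F_n(t_n)+o_P(1),\qquad \mathbf G_n(h_n)=\mathbf G_n(t_n)+o_P(1). \tag{A.3}
$$

The variable $\mathbf F_n(t_n)$ is a sum of independent centered terms bounded by $2l_n^{-1/2}$, and by (3.1),

$$
E|\mathbf F_n(t_n)|^2=1-|\tilde F(t_n)|^2\to1,\qquad E\,\mathbf F_n(t_n)^2=\tilde F(2t_n)-\tilde F(t_n)^2\to0 .
$$

The same holds for $\mathbf G_n(t_n)$. By the Lindeberg–Feller theorem and the independence of the samples, $(\mathbf F_n(t_n),\mathbf G_n(t_n))\rightsquigarrow(N_1,N_2)$ with independent $N_1,N_2\sim\mathcal{CN}(0,1)$.

Now put $d_n=\sqrt{m_n/s_n}\,\tilde G_n(h_n)$, and let $b_n=\sqrt{m_n/s_n}\,\tilde G(t_n)$, which is non-random. Since $\mathbf G_n(h_n)=O_P(1)$, the second part of (3.4) gives

$$
d_n-b_n=s_n^{-1/2}\mathbf G_n(h_n)+\sqrt{m_n/s_n}\,\big(\tilde G(h_n)-\tilde G(t_n)\big)\to_p0 .
$$

The first part of (3.4) says that $|d_n|\to_p1$, and so $|b_n|\to1$. Using $\tilde F(h_n)=\bar\eta_n\tilde G(h_n)$, then (A.3) and $\bar\eta_n\to_p\eta$, we obtain

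$$
\sqrt{s_n}(\eta_n-\bar\eta_n)=\frac{\sqrt{m_n/l_n}\,\mathbf F_n(h_n)-\bar\eta_n\mathbf G_n(h_n)}{d_n}
=\frac{\sqrt\tau\,\mathbf F_n(t_n)-\eta\,\mathbf G_n(t_n)}{b_n}+o_P(1). \tag{A.4}
$$

Every subsequence has a further subsequence along which $b_n\to b$ with $|b|=1$. Along it, (A.4) converges in distribution to $(\sqrt\tau N_1-\eta N_2)/b$. This variable has law $\mathcal{CN}(0,\tau+|\eta|^2)$ whatever the value of $b$, which proves the theorem. $\square$

*Proof of Theorem 4.* By (3.1), $P(Y_1=y)=\lim_{T\to\infty}T^{-1}\int_0^Te^{-ity}\tilde G(t)\,dt=0$ for each $y$. So $G$ is continuous, and likewise $F$. Thus the $G(Y_j)$ are uniform, and almost surely $Y_j\le y$ is equivalent to $G(Y_j)\le G(y)$ for all $y$ simultaneously. The same is true for the $F(X_j)$. With $\rho_n=r_n/m_n$ and $0\le x\le1/\rho_n$, define

$$
S_n(x)=r_n^{-1/2}\sum_{j\le l_n}\big(\mathbf 1_{\{F(X_j)\le\rho_nx\}}-\rho_nx\big),\qquad
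T_n(x)=r_n^{-1/2}\sum_{j\le m_n}\big(\mathbf 1_{\{G(Y_j)\le\rho_nx\}}-\rho_nx\big).
$$

For fixed $x$, their variances tend to $x/\tau$ and $x$.

We first locate $x_n=G(k_n)/\rho_n$. The function $x\mapsto x+r_n^{-1/2}T_n(x)$ is non-decreasing, and by Chebyshev's inequality it tends to $x$ in probability at each fixed $x$. Its value at $x_n$ is $G_n(k_n)/\rho_n$, which tends to $1$ in probability by (3.6). Hence $x_n\to_p1$. As $G$ is positive by (3.5), it follows that $k_n\to_p-\infty$ and $\bar\theta_n\to_p\theta$.

Next we remove the randomness of $x_n$. For uniform $U$, the process

$$
\frac{\mathbf 1_{\{U\le u\}}-u}{1-u}=1-\frac{\mathbf 1_{\{U>u\}}}{1-u},\qquad 0\le u<1,
$$

is a right-continuous martingale. So is $M_n(x)=T_n(x)/(1-\rho_nx)$, and $EM_n(x)^2\to x$. For $0<\delta<1$, Doob's maximal inequality gives

$$
\limsup_{n\to\infty}P\Big(\sup_{|x-1|\le\delta}|M_n(x)-M_n(1-\delta)|>\epsilon\Big)\le2\delta/\epsilon^2 .
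$$

Therefore $M_n(x_n)=M_n(1)+o_P(1)$, and since $\rho_n\to0$, also $T_n(x_n)=T_n(1)+o_P(1)$. In the same way, $S_n(\bar\theta_nx_n)=S_n(\theta)+o_P(1)$. Because $F(k_n)=\rho_n\bar\theta_nx_n$, we conclude that

$$
\sqrt{r_n}(\theta_n-\bar\theta_n)=\frac{\rho_n}{G_n(k_n)}\Big(\frac{m_n}{l_n}S_n(\bar\theta_nx_n)-\bar\theta_nT_n(x_n)\Big)
=\tau S_n(\theta)-\theta\,T_n(1)+o_P(1). \tag{A.5}
$$

Finally, $(T_n(1),\mathbf G_n(t_n))$ is a sum of independent centered vectors whose norms tend to zero uniformly, and

$$
\big|E\,T_n(1)\mathbf G_n(t_n)\big|=\rho_n^{-1/2}\,\Big|E\,\mathbf 1_{\{G(Y_1)\le\rho_n\}}\big(e^{it_nY_1}-\tilde G(t_n)\big)\Big|\le2\sqrt{\rho_n}\to0 .
$$

The pair $(S_n(\theta),\mathbf F_n(t_n))$ is handled identically and is independent of the first. By the Lindeberg–Feller theorem, $S_n(\theta)$, $T_n(1)$, $\mathbf F_n(t_n)$ and $\mathbf G_n(t_n)$ converge jointly to independent variables with laws $\mathcal N(0,\theta/\tau)$, $\mathcal N(0,1)$, $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,1)$. The claim follows from (A.4) and (A.5), again by passing to subsequences along which $b_n$ converges. $\square$

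### A.2. Proofs for Section 2

*Proof of Proposition 1.* Let $\mathcal Z$ be generated by the indicators $\mathbf 1_{\{Z_k\in B_j\}}$, $k\ge1$, $j=0,1$. Given $\mathcal Z$, the responses in the two groups form independent i.i.d. sequences from $F=F(\cdot|B_1)$ and $G=F(\cdot|B_0)$. The sizes $l_n,m_n$ are then fixed, and $l_n/n\to p_1$, $m_n/n\to p_0$ almost surely.

By (2.1) and A2, conditions (3.1) and (3.5) hold with $\eta=\xi$ and $\theta=\zeta$, and A3 gives (3.2). As $G$ is continuous, $G_n(L_n)=\lfloor r_n\rfloor/m_n$ almost surely once $m_n\ge r_n\ge1$. This is (3.6) for $k_n=L_n$.

Conditions (3.3) and (3.4) for $h_n=R_n$ are assumed in A3, but unconditionally. They are three statements of the form $A_n\to_p0$, and each implies $E(|A_n|\wedge1\mid\mathcal Z)\to0$ in mean. Hence every subsequence has a further subsequence along which all three hold under the conditional law, almost surely. Along it Theorem 4 applies conditionally. The limit law does not depend on the condition, so dominated convergence gives the same limit unconditionally, and thus along the whole sequence. Taking real parts and adding the bias terms from A4 completes the proof. $\square$

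*Proof of Corollary 2.* The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function $H_m$ of $m$ independent observations from $H$ satisfies $P(\sqrt m\sup|H_m-H|>x)\le Ce^{-2x^2}$ for an absolute constant $C$. Applied given $\mathcal Z$, it shows that $\sup_y|F_n(y|B_j)-F(y|B_j)|=O_P(n^{-1/2})$. Since $\xi_n\to_p\xi\ne1$, we get from (2.2), uniformly on $\mathbb R$,

$$
\sqrt{s_n}(\hat F_0-F_0)=\sqrt{s_n}\Big(\frac1{1-\xi_n}-\frac1{1-\xi}\Big)D+O_P\big(\sqrt{s_n/n}\big).
$$

The scalar in front of $D$ converges in distribution to $(1-\xi)^{-2}N_\xi$ by the delta method, and $c\mapsto cD$ is continuous from $\mathbb R$ into $\ell^\infty(\mathbb R)$. This proves the first assertion. The second follows with $\zeta$ and $r_n$ in place of $\xi$ and $s_n$. $\square$
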